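\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning from Hard Labels with a List of Other Classes:\\ The Optimal List Contains Half of the Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sugiyama and Uchida proposed to supplement each hard label with the one or two most probable remaining classes. We ask: {\it how long should this list be?} We answer for the linear softmax model with $K$ classes, $d$ inputs and $n$ samples. If $k$ classes are listed, the minimax Kullback--Leibler risk is of order $1/n+d^2/n^2$ when $|K-2k-1|\le2$. For every other $k$, it is of order $d/n$, as with hard labels alone. Inside this window, the risk is asymptotic to $(K-1)/(2n)$. This is exactly $d$ times smaller than with hard labels, and a complete ranking of the classes does no better. More generally, sorting the classes into tiers of prescribed sizes gives the fast rate if and only if the tiers isolate the median class, in a sense that we make precise. In particular, for even $K$, a single list gives the fast rate only if the hard label is excluded from it. The main tool is a stability theorem for rankings by linear scores that needs no nondegeneracy condition.
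\end{abstract}

\section{Introduction}

When instances are scarce and labels cannot be observed twice, an expert may still be able to say which other outcomes were plausible. Sugiyama and Uchida \cite{SU} formalized such {\it additional supervision} and argued that its useful part concerns the non-hard-labeled classes. They designed two forms of it, T1OC and T2OC, which report the top one or two classes other than the hard label. Both improved accuracy in their experiments, and the longer list was generally better on image data.

These are the first two members of a family. In T$k$OC, the annotator reports, without order or probabilities, the $k$ most probable classes other than the hard label. The theory in \cite{SU} cannot compare the members of this family. Its error bound involves the Kullback--Leibler (KL) divergence from the true label distribution to a soft label supported on $k+1$ classes, which is infinite whenever an unlisted class has positive probability. Two questions therefore remain.

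\textbf{RQ1: How many classes should be listed?}
An empty list and a list of all other classes are both uninformative. Between these extremes, it is not clear whether the length affects the order of the risk.

\textbf{RQ2: Which property of the supervision produces the gain?}
One could instead rank the listed classes, name the least probable ones, or list the top classes without looking at the hard label. A criterion is needed to choose among these designs.

We study both questions for the linear softmax model with $K$ classes and $d$ inputs, formulated in Section~\ref{sec:form}. Let $\M$ be the minimax KL risk with $n$ samples. With hard labels alone, $2n\M$ tends to the number of parameters, $(K-1)d$.

\textbf{Answer for RQ1.}
About half of the classes should be listed. In Section~\ref{sec:risk}, we prove that
\[
\M\asymp\frac1n+\frac{d^2}{n^2}\quad\text{if }|K-2k-1|\le2,
\qquad\qquad
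\M\asymp\frac dn\quad\text{otherwise}.
\]
Thus, the sample size needed for a small error $\epsilon$ falls from $d/\epsilon$ to $1/\epsilon+d/\sqrt\epsilon$ for at most three list lengths. For those lengths, $2n\M\to K-1$. For the others, we locate the limit points of $2n\M$ up to an additive $d+K$. Each step of $k$ toward the window removes about $2d$ parameters.

\textbf{Answer for RQ2.}
What matters is the middle of the ranking. In Section~\ref{sec:compare}, we classify every supervision that sorts the classes into tiers of prescribed sizes. Each has one of the two rates above, and it has the fast one exactly when it isolates the median class. Excluding the hard label helps because it moves the end of the list at random between two adjacent positions. We also show that the length matters only because of ill-conditioned weight matrices. On well-conditioned ones, every $k$ gives $2n\M\to1$.

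\section{Related Work}

\subsection{Supervision beyond Hard Labels}
Collins et al.\ \cite{Collins} elicited probable and impossible classes from annotators, and Sucholutsky et al.\ \cite{Sucholutsky} compared hard, sparse and soft labels for representation learning. Zhao and Zhu \cite{ZZ} derived minimax rates on finite domains when the learner sees the true probability of the sampled class or of all classes. Our supervision, taken from \cite{SU}, contains no probability values.

\subsection{Estimation from Deterministic Feedback}
Noiseless labels determine the normal of a halfspace to accuracy about $d/n$, whereas noisy labels give $\sqrt{d/n}$ \cite{Long,HM}. The work closest to ours is that of Jourdan, Y\"uce and Flammarion \cite{JYF}. They showed that deterministic preferences added to samples reduce the parametric estimation error from $n^{-1/2}$ to $n^{-1}$. Jourdan and Flammarion \cite{JF} obtained a similar acceleration from deterministic quality labels. The analysis in \cite{JYF} assumes that the feedback alone identifies the parameter, and its upper and lower bounds match up to factors that depend on the dimension and the problem. In our setting, the feedback never identifies the parameter. We determine how much of the parameter is left for the hard labels, with bounds that are uniform over the model and match in both $d$ and $n$.

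\subsection{Rankings by Linear Scores}
Fotakis et al.\ \cite{Fotakis} learn rankings by linear scores from noisy complete rankings. There, each sample compares every pair of classes. With a list, some pairs may never be compared near their decision boundary. Classes that a low-rank softmax layer never ranks first are studied in \cite{Grivas}. Our lower bounds use classes that stay away from both ends of the ranking, obtained from Gale's lemma \cite{Gale}. Our upper bound follows a ranking along a great circle, a device that comes from the allowable sequences of Goodman and Pollack \cite{GP}.

\section{Formulation}\label{sec:form}

Let $K\ge3$ and $d\ge2K$. Let $\WW$ be the space of $K\times d$ matrices whose rows $w_1,\dots,w_K$ sum to zero, with the Frobenius norm $\|\cdot\|$. The model is
\[
p_W(y|x)=\frac{\exp(w_y\cdot x)}{\sum_{a\in[K]}\exp(w_a\cdot x)},
\qquad
\mathcal W=\{W\in\WW:\ \|W\|\le B,\ \text{the rows are distinct}\}.
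\]
The pairs $(x_i,y_i)$, $i\in[n]$, are independent copies of $(X,Y)$, where $X\sim P_X$, $Y\sim p_{W_*}(\cdot|X)$ and $W_*\in\mathcal W$.

\begin{assumption}\label{ass}
There is $\kappa>0$ such that, for every $q\le2K$ and every $q\times d$ matrix $Q$ with orthonormal rows, $QX$ has a density $f$ with
$\kappa\mathbf 1_{\{|z|\le\kappa\}}\le f(z)\le\kappa^{-1}e^{-\kappa|z|}$.
\end{assumption}

We assume this throughout. It holds for the standard Gaussian distribution, and for every isotropic log-concave distribution with $\kappa$ depending only on $K$ \cite{LV,KS}. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$, $B$ and $\kappa$.

Let $T_j(x)$ be the set of the $j$ most probable classes at $x$. For $1\le k\le K-2$, the T$k$OC list is
\begin{equation}\label{eq:list}
S_k(x,y)=\begin{cases}T_k(x)&\text{if }y\notin T_k(x),\\ T_{k+1}(x)\setminus\{y\}&\text{if }y\in T_k(x).\end{cases}
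\end{equation}
In \cite{SU}, the additional supervision $p_{\mathrm A}(\cdot|x_i)$ is the uniform distribution on $S_k(x_i,y_i)$, for $k=1,2$.

To address RQ2, we define {\it tiered supervision}. It is specified by a nonempty set $J$ and has one of two forms.
\begin{enumerate}
\item {\it Label-excluding}: $J\subset[K-2]$, and $S_k(x_i,y_i)$ is observed for all $k\in J$. Put $J^\circ=J\cup(J+1)$.
\item {\it Label-independent}: $J\subset[K-1]$, and $T_j(x_i)$ is observed for all $j\in J$. Put $J^\circ=J$.
\end{enumerate}
This covers ranked lists, lists of improbable classes and complete rankings. The ranking at $-x$ is the reverse of that at $x$, so we call $J^*=J^\circ\cup(K-J^\circ)$ the set of {\it visible cuts}. In both forms, the supervision is a function of $Y$ and $(T_j(X))_{j\in J^*}$.

We evaluate an estimate $\hat p$ of the label distribution by
\[
L(W_*,\hat p)=\E_X\,\KL\big(p_{W_*}(\cdot|X)\,\|\,\hat p(\cdot|X)\big),
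\qquad
\M=\inf_{\hat p}\sup_{W_*\in\mathcal W}\E\,L(W_*,\hat p).
\]
The loss $L$ is the excess cross-entropy. It is also the population version of the label quality criterion in \cite{SU}. The infimum is over all estimators based on the $n$ pairs and their additional supervision. An estimator may depend on $P_X$ and $B$, and its output need not be a softmax model.

\section{Theoretical Analysis}

For $1\le k\le K-2$, the results are expressed through
\[
\ell=\min\{k+1,K-k\},\qquad h=\max\{0,\,|K-2k-1|-2\},\qquad r=K-1+h(d-1).
\]
Note that $K-h=\min\{K,2\ell+1\}$. Section~\ref{sec:geom} shows that the lists confine $W_*$ to the vicinity of an $r$-dimensional subspace. Sections~\ref{sec:risk} and~\ref{sec:compare} answer RQ1 and RQ2.

\subsection{Geometric Interpretation of the Lists}\label{sec:geom}

Say that a total order on $[K]$ {\it separates} two classes if exactly one of them is among its first $j$ elements for some
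\[
j\in\{k,\,k+1,\,K-k-1,\,K-k\}=\{\ell-1,\,\ell,\,K-\ell,\,K-\ell+1\}.
\]
Two classes are {\it exchanged} between two orders if both orders separate them and rank them in opposite ways. The first lemma states that a ranking cannot be reversed without exchanges that connect many classes. Its proof is in Appendix~\ref{app:comb}.

\begin{lemma}\label{lem:comb}
Let $\succ_0,\dots,\succ_N$ be any total orders on $[K]$ such that $\succ_N$ is the reverse of $\succ_0$. Join two classes if they are exchanged between $\succ_t$ and $\succ_{t+1}$ for some $t$. This graph has a connected component with at least $K-h$ vertices.
\end{lemma}

A {\it linear ranking} is a family $u$ of unit vectors $u_{ab}=-u_{ba}\in\R^d$, $a\ne b$, such that the relation ``$a$ precedes $b$ if $u_{ab}\cdot x>0$'' is a total order for almost every $x$. Let $T^u_j(x)$ be the set of its first $j$ classes. Every $W\in\WW$ defines a linear ranking by the scores $w_y\cdot x$, where ties between equal rows are broken by $y$ times the first coordinate of $x$. With $\gamma$ the standard Gaussian measure, put
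\[
\rho(u,u')=\gamma\big\{x:\ T^u_k(x)\ne T^{u'}_k(x)\ \text{ or }\ T^u_{k+1}(x)\ne T^{u'}_{k+1}(x)\big\}.
\]
Applying Lemma~\ref{lem:comb} along a random great circle gives the next theorem, proved in Appendix~\ref{app:stab}.

\begin{theorem}\label{thm:stab}
For every linear ranking $u$ and every integer $N\ge2$, there is a tree on $K-h$ of the classes, determined by $u$ and $N$, with the following property. Every linear ranking $u'$ with $\rho(u,u')\le1/(8K^2N)$ satisfies
\[
\sin\angle(u_{ab},u'_{ab})\le 6K^2/N\qquad\text{for every edge $\{a,b\}$ of the tree}.
\]
\end{theorem}

The bound depends neither on the dimension nor on the conditioning of the weights. This matters because the rows of $W_*$ may be nearly collinear or clustered at several scales. In \cite{SU}, the additional supervision gives each soft label a direction, and a scalar sets the step along it. Theorem~\ref{thm:stab} gives a similar division in parameter space. The lists fix the direction of $w_a-w_b$ on each edge of the tree. The hard labels must supply one length per edge and the weight vectors of the $h$ classes outside the tree. These are $(K-h-1)+hd=r$ numbers.

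\subsection{Minimax Risk Analysis}\label{sec:risk}

We turn this into an estimator. Say that a sample {\it certifies} $(a,b)$ if one of its lists contains $a$ and omits $b$, where $b\ne y_i$ is also required in the label-excluding form. Fix an integer $m$ with $d\le m\le n/2$, and put $\varepsilon=(d+\log m)/m$.

\begin{enumerate}
\item Let $\bar W\in\WW$ have minimum norm subject to $(\bar w_a-\bar w_b)\cdot x_i\ge1$ for all $i\le m$ and all $(a,b)$ certified by sample $i$. Let $\bar u$ be its linear ranking.
\item Take the tree of Theorem~\ref{thm:stab} for $\bar u$ and $N=\lfloor c/\varepsilon\rfloor$, with $c$ small. Let
\[
V=\{W\in\WW:\ w_a-w_b\in\R\bar u_{ab}\text{ for every edge }\{a,b\}\}.
\]
If $N<2$, let $V$ be any $r$-dimensional subspace of $\WW$.
\item Using the other $n-m$ hard labels, take one Newton step from a pilot estimate and project it onto $V$, as specified in Lemma~\ref{lem:refit}. Call the result $\hat W$.
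\end{enumerate}

\begin{theorem}\label{thm:upper}
For T$k$OC, and for any tiered supervision with $k,k+1\in J^*$,
\[
\sup_{W_*\in\mathcal W}\E\,L(W_*,p_{\hat W})\le\frac{r}{2(n-m)}\big(1+C\sqrt\varepsilon\big)+C\varepsilon^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Our main theorem, proved in Appendix~\ref{app:main}, shows that this bound has the optimal order for every $k$ and the optimal constant when $h=0$.

\begin{theorem}\label{thm:main}
For T$k$OC and all $n\ge d$,
\[
\M\asymp\begin{cases}1/n+d^2/n^2&\text{if }|K-2k-1|\le2,\\ d/n&\text{otherwise}.\end{cases}
\]
Moreover, for fixed $P_X$,
\[
\max\{K-1,\,(h-1)d\}\le\liminf_{n\to\infty}2n\M\le\limsup_{n\to\infty}2n\M\le K-1+h(d-1).
\]
In particular, $2n\M\to K-1$ if $|K-2k-1|\le2$. Without additional supervision, $2n\M\to(K-1)d$.
\end{theorem}

The last statement is classical and is included for comparison. Table~\ref{tab} evaluates the bounds for ten classes, the case of most datasets in \cite{SU}. Since $d\ge20$ here, T2OC has a strictly smaller asymptotic minimax risk than T1OC, and T3OC improves on it again. The dimension disappears from the leading term only for $k=4$ and $k=5$.

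\begin{table}[h]
\centering
\caption{Bounds on the limit points of $2n\M$ for $K=10$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
&Hard labels&$k=1,8$&$k=2,7$&$k=3,6$&$k=4,5$\\
\midrule
Lower bound&$9d$&$4d$&$2d$&$\max\{9,cd\}$&$9$\\
Upper bound&$9d$&$5d+4$&$3d+6$&$d+8$&$9$\\
\bottomrule
\end{tabular}
\end{table}

The width of the window has a geometric explanation. In a plane, $2\ell+1$ weight vectors can surround a further class so that it never appears among the first or last $\ell$ positions. Moving that class out of the plane by $\delta$ changes the list with probability $O(\delta^2)$. The list then carries no more information, in order of magnitude, than the hard label. Such a class is available exactly when $K\ge2\ell+2$, that is, when $h\ge1$.

\subsection{Comparison among Forms of Additional Supervision}\label{sec:compare}

We say that a tiered supervision {\it isolates the median} if $J^*$ contains every integer $j$ with $|j-K/2|\le1$. Equivalently, each median position of the ranking has a visible cut on both sides. For T$k$OC, this is the condition $|K-2k-1|\le2$. The next theorem is also proved in Appendix~\ref{app:main}.

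\begin{theorem}\label{thm:tier}
Let $n\ge d$. If a tiered supervision isolates the median, then $\M\asymp1/n+d^2/n^2$, and $2n\M\to K-1$ for fixed $P_X$. Otherwise, $\M\asymp d/n$.
\end{theorem}

Three consequences follow. First, a complete ranking has the same rate and the same limiting constant as one unordered list of the right length. Second, ordering the list does not shorten it: the ranked version of T$k$OC, given by $J=[k]$, still needs $k\ge\lfloor K/2\rfloor-1$. Third, if $K$ is even, a single label-independent list has at most two visible cuts, while three are needed. For ten classes, the true top-$j$ set therefore leaves the rate at $d/n$ for every $j$. The top four classes {\it other than the hard label} give $1/n+d^2/n^2$.

The hard instances above are close to matrices of rank two or three. The last theorem, proved in Appendix~\ref{app:cond}, treats the opposite case.

\begin{theorem}\label{thm:cond}
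Let $0<\sigma\le B/(4\sqrt K)$, and restrict $\mathcal W$ to matrices whose $(K-1)$-th singular value is at least $\sigma$. For T$k$OC with any $1\le k\le K-2$ and all $n\ge d$, we have $\M\asymp1/n+d^2/n^2$, with constants that also depend on $\sigma$. For fixed $P_X$, we have $2n\M\to1$.
\end{theorem}

On such models, one extra class per instance leaves only the overall scale of $W_*$ to be learned from the hard labels. A list of half of the classes is needed to obtain the fast rate without a conditioning assumption.

\section{Conclusion}

We determined how the value of a list of non-hard-labeled classes depends on its length in the linear softmax model. The leading term of the minimax risk is free of the input dimension exactly when $|K-2k-1|\le2$, and it then equals $(K-1)/(2n)$. Among all tiered supervisions, the fast rate is characterized by isolation of the median class. Excluding the hard label allows a single list to achieve this for every $K\ge3$. The exact leading constant outside the window remains open.

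\appendix

\section{Proof of Section~\ref{sec:geom}}

\subsection{Proof of Lemma~\ref{lem:comb}}\label{app:comb}

\begin{proof}
Extend the sequence to $0\le t\le2N$ by letting $\succ_{N+t}$ be the reverse of $\succ_t$. Separation is invariant under reversal, so the graph is unchanged. Divide each order into three blocks: the {\it upper} block of positions $1,\dots,\ell-1$, the {\it pivot} at position $\ell$, and the {\it lower} block. Classes in different blocks are separated.

Consider one step, with old pivot $a$ and new pivot $b$. We claim that $a$, $b$ and all classes that change blocks lie in one component. Call a class a {\it riser} if it moves from the lower to the upper block, and a {\it faller} if it does the opposite. If $a=b$, then every riser and every faller is exchanged with $a$.

Suppose that $a\ne b$ and that $a$ moves to the lower block. The case in which it moves to the upper block is symmetric. Every riser is exchanged with $a$. If $b$ comes from the lower block, then it is exchanged with $a$ and with every faller. If $b$ comes from the upper block, then a riser exists, because the size of that block is constant. This riser is exchanged with $b$ and with every faller. The claim follows.

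Consecutive steps share a pivot. Hence one component $\Gamma$ contains all pivots and all classes that ever change blocks.

Let $A$ be the set of classes that are among the first $\ell$ at some time. A class in the upper block at time $t$ has position at least $K-\ell+2>\ell$ at time $t\pm N$, since $2\ell\le K+1$. It therefore changes blocks, and so $A\subset\Gamma$. If $|A|\ge\min\{K,2\ell+1\}=K-h$, we are done.

Otherwise, note that $A$ contains the first $\ell$ and the last $\ell$ classes of every order. It follows that $|A|=2\ell<K$, and that $A$ consists of exactly these classes at every time. The sets of the first $\ell$ classes at times $0$ and $N$ are disjoint. Hence, at some step, a class $a\in A$ leaves the first $\ell$ positions, and it must land in the last $\ell$. It is then exchanged with every class outside $A$. Thus $\Gamma=[K]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

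\begin{proof}
Let $G,G'$ be independent standard Gaussian vectors, and put $G_t=G\cos(\pi t/N)+G'\sin(\pi t/N)$. Then $G_N=-G_0$, and all pairs $(G_t,G_{t+1})$ have the same law. Let $\omega_{ab}$ be the probability that $a$ and $b$ are exchanged between the orders of $u$ at $G_0$ and $G_1$. Call $\{a,b\}$ {\it heavy} if $\omega_{ab}\ge1/(K^2N)$.

The probability that some non-heavy pair is exchanged at one of the $N$ steps is at most $\binom K2/K^2<1$. Apply Lemma~\ref{lem:comb} to an outcome in which this does not happen. It shows that the heavy pairs contain a tree on $K-h$ classes. Fix one such tree.

Let $u'$ be any linear ranking, $\{a,b\}$ any pair, and $\theta=\angle(u_{ab},u'_{ab})$. We may assume $\sin\theta>0$. We prove that
\begin{equation}\label{eq:key}
\omega_{ab}\le4\rho(u,u')+\frac{3}{N^2\sin\theta}.
\end{equation}
Outside an event of probability $4\rho(u,u')$, the two rankings have the same sets $T_k$ and $T_{k+1}$ at $\pm G_0$ and $\pm G_1$. Since $T_{K-j}(x)=[K]\setminus T_j(-x)$, they then agree at $G_0$ and at $G_1$ on every separated pair. In that case, an exchange of $a$ and $b$ forces both $u_{ab}\cdot x$ and $u'_{ab}\cdot x$ to change sign between $G_0$ and $G_1$.

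Put $\alpha=\pi/(2N)$, so that $\tan\alpha\le2/N$. We can write
\begin{equation}\label{eq:mid}
G_0=Z\cos\alpha-Z'\sin\alpha,\qquad G_1=Z\cos\alpha+Z'\sin\alpha,
\end{equation}
with $Z,Z'$ independent and standard Gaussian. A linear form $v\cdot x$ changes sign between these points exactly when $|v\cdot Z|<|v\cdot Z'|\tan\alpha$. The density of $(u_{ab}\cdot Z,u'_{ab}\cdot Z)$ is at most $1/(2\pi\sin\theta)$. Conditioning on $Z'$, we bound the probability that both forms change sign by
\[
\frac{4\tan^2\alpha\;\E\big[|u_{ab}\cdot Z'|\,|u'_{ab}\cdot Z'|\big]}{2\pi\sin\theta}\le\frac{8}{\pi N^2\sin\theta}.
\]
This proves Eq.~\eqref{eq:key}. For a heavy pair and $\rho(u,u')\le1/(8K^2N)$, it gives $1/(2K^2N)\le3/(N^2\sin\theta)$, which is the assertion.
\end{proof}

\section{Proof of Sections~\ref{sec:risk} and~\ref{sec:compare}}

\subsection{Preparation for the Upper Bounds}

Let $\Phi(W)=\E\log\sum_y\exp(w_y\cdot X)$ on $\WW$, and let $H_W$ be its Hessian. Then
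\begin{gather*}
\langle A,\nabla\Phi(W)\rangle=\E\big[p_W(\cdot|X)\cdot AX\big],\qquad
\langle A,H_WA\rangle=\E\operatorname{Var}_{y\sim p_W(\cdot|X)}\big((AX)_y\big),\\
L(W,p_{W+A})=\Phi(W+A)-\Phi(W)-\langle A,\nabla\Phi(W)\rangle .
\end{gather*}
The operator $H_W$ is also the Fisher information of $(X,Y)$. We write $\|A\|_H^2=\langle A,HA\rangle$.

\begin{lemma}\label{lem:curv}
For all $W,W',A\in\WW$, we have $H_W\preceq CI$, $\|H_W-H_{W'}\|_{\mathrm{op}}\le C\|W-W'\|$ and
\begin{equation}\label{eq:taylor}
L(W,p_{W+A})\le\tfrac12\|A\|^2_{H_W}+C\min\{\|A\|^2,\|A\|^3\}.
\end{equation}
If $\|W\|,\|W'\|\le B$, then $H_W\succeq cI$ and $\E|p_W(\cdot|X)-p_{W'}(\cdot|X)|^2\ge c\|W-W'\|^2$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass} gives $\E|AX|^4\le C\|A\|^4$. The second and third derivatives of log-sum-exp are bounded. This gives the first two claims, and Taylor's theorem gives Eq.~\eqref{eq:taylor}.

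Next, project $X$ onto the span of the rows of $W$ and $A$. When the projection has norm at most $\kappa$, every class has probability at least $e^{-2B\kappa}/K$. The entries of $AX$ sum to zero, so their variance is then at least $c|AX|^2$. Integrating with the lower bound on the density gives $H_W\succeq cI$. Finally, for $A=W-W'$,
\[
c\|A\|^2\le\langle A,\nabla\Phi(W)-\nabla\Phi(W')\rangle\le C\|A\|\big(\E|p_W(\cdot|X)-p_{W'}(\cdot|X)|^2\big)^{1/2}.\qedhere
\]
\end{proof}

Let $u^*$ be the linear ranking of $W_*$. The first half of the next proof is the stable compression argument of \cite{BHMZ}.

\begin{lemma}\label{lem:lists}
For any tiered supervision, with probability at least $1-m^{-2}$, we have
$\gamma\{x:T_j^{\bar u}(x)\ne T_j^{u^*}(x)\}\le C\varepsilon$ for all $j\in J^*$.
\end{lemma}

\begin{proof}
A large multiple of $W_*$ is almost surely feasible in Step 1, so $\bar W$ exists and is unique. Let $D=\dim\WW=(K-1)d$. We may assume $m\ge2D$, since otherwise $\varepsilon\ge c$. Let $\nu(W)$ be the probability that $W$ violates a constraint of a fresh sample.

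By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem, $\bar W$ is a nonnegative combination of at most $D$ active constraint normals. Any subsample that contains these constraints has the same solution. Split the $m$ samples into $2D$ fixed groups, each of size at least $m/(4D)$. Then $\bar W$ is the solution for some union of $D$ groups, and it satisfies the constraints of the other $D$ groups. A union bound over these unions gives
\[
\Pr\big(\nu(\bar W)>t\big)\le4^De^{-tm/4}.
\]
Hence $\nu(\bar W)\le C\varepsilon$ with probability at least $1-m^{-2}$.

Let $j\in J^\circ$, and let $F$ be the set on which $T_j^{\bar u}$ differs from $T_j=T^{u^*}_j$. For $x\in F$, there are $a\in T_j(x)$ and $b\notin T_j(x)$ with $(\bar w_a-\bar w_b)\cdot x\le0$. We claim that some hard label $y$ makes the sample certify $(a,b)$. In the label-independent form, any $y$ works. In the label-excluding form, use Eq.~\eqref{eq:list}. If $j\in J$, take $y\notin T_j(x)\cup\{b\}$, which is possible since $j\le K-2$. If $j-1\in J$, take $y\in T_j(x)\setminus\{a\}$, which is possible since $j\ge2$. Therefore,
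\[
\nu(\bar W)\ge\E\big[\mathbf 1_F(X)\min_yp_{W_*}(y|X)\big].
\]
The set $F$ is a cone. It depends only on the projection of $x$ onto the span of the rows of $\bar W$ and $W_*$ and the first coordinate axis, which has dimension at most $2K$. In that subspace, $F$ occupies the fraction $\gamma(F)$ of the ball of radius $\kappa$. On this ball, the density and all class probabilities are at least $c$. Thus $\nu(\bar W)\ge c\gamma(F)$. The cut $K-j$ follows by replacing $x$ with $-x$.
\end{proof}

Step 3 is a projected version of Le Cam's one-step estimator \cite{vdV}.

\begin{lemma}\label{lem:refit}
Let $d\le m\le n/2$, and let $V\subset\WW$ be an $s$-dimensional subspace determined by the first $m$ samples. There is an estimator $\hat W\in V$ such that, for every $W_*\in\mathcal W$,
\[
\E\,L(W_*,p_{\hat W})\le\frac{s}{2(n-m)}\Big(1+C\sqrt{d/m}\Big)+C\frac{d^2}{m^2}+C\,\E\dist(W_*,V)^2 .
\]
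\end{lemma}

\begin{proof}
We use one moment bound twice. Let $\xi$ be a centered vector in dimension $q$ with $\E\langle A,\xi\rangle^4\le C\|A\|^4$ for all $A$. Then the mean $\bar\xi$ of $t$ independent copies satisfies
\begin{equation}\label{eq:four}
\E\|\bar\xi\|^4\le Cq^2/t^2 .
\end{equation}
Indeed, each coordinate of $\bar\xi$ has fourth moment at most $C/t^2$, and the Cauchy--Schwarz inequality applies.

Let the pilot $\tilde W$ minimize $\Phi(W)-m^{-1}\sum_{i\le m}w_{y_i}\cdot x_i$ over $\|W\|\le B$, and put $\eta=\|\tilde W-W_*\|\le2B$. By strong convexity, $\eta$ is at most $C$ times the norm of the gradient of this objective at $W_*$. That gradient is a centered mean, so Eq.~\eqref{eq:four} gives $\E\eta^4\le Cd^2/m^2$.

Let $\tilde H=H_{\tilde W}$, and let $\Pi$ be the $\tilde H$-orthogonal projection onto $V$. With $e_y$ the one-hot vector of $y$, define
\[
g_i=\big(e_{y_i}-p_{\tilde W}(\cdot|x_i)\big)x_i^\top,\qquad
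\bar g=\frac1{n-m}\sum_{i>m}g_i,\qquad
\hat W=\Pi\big(\tilde W+\tilde H^{-1}\bar g\big).
\]
Let $\E'$ be the expectation given the first $m$ samples. For $i>m$, Lemma~\ref{lem:curv} and the Lipschitz continuity of softmax give
\begin{align*}
\E'g_i&=\nabla\Phi(W_*)-\nabla\Phi(\tilde W)=\tilde H(W_*-\tilde W)+O(\eta^2),\\
\E'\langle A,g_i\rangle^2&=\|A\|^2_{H_{W_*}}+\E'\big[\big((p_{W_*}(\cdot|X)-p_{\tilde W}(\cdot|X))\cdot AX\big)^2\big]\le(1+C\eta)\|A\|^2_{\tilde H}.
\end{align*}
Write $\hat W-W_*=\zeta+\beta$, where $\zeta=\Pi\tilde H^{-1}(\bar g-\E'\bar g)$. The first line gives $\beta=\Pi W_*-W_*+O(\eta^2)$, so $\|\beta\|\le C(\dist(W_*,V)+\eta^2)$.

For an $\tilde H$-orthonormal basis $A_1,\dots,A_s$ of $V$, we have $\zeta=\sum_j\langle A_j,\bar g-\E'\bar g\rangle A_j$. The second line, the bound $H_{W_*}\preceq(1+C\eta)\tilde H$ and Eq.~\eqref{eq:four} give
\[
\E'\|\zeta\|^2_{H_{W_*}}\le\frac{s(1+C\eta)}{n-m},\qquad
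\E'\|\zeta\|^3\le C\Big(\frac sn\Big)^{3/2}\le C\,\frac sn\sqrt{\frac dm}.
\]
We also have $\E'\zeta=0$ and $\min\{\|\zeta+\beta\|^2,\|\zeta+\beta\|^3\}\le8\|\zeta\|^3+4\|\beta\|^2$. Hence Eq.~\eqref{eq:taylor} yields
\[
\E'L(W_*,p_{\hat W})\le\tfrac12\E'\|\zeta\|^2_{H_{W_*}}+C\,\E'\|\zeta\|^3+C\|\beta\|^2 .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
By Lemma~\ref{lem:refit}, it suffices to show that $\dim V=r$ and $\E\dist(W_*,V)^2\le C\varepsilon^2$. We always have $\dist(W_*,V)\le B$, which settles the case $N<2$.

Let $N\ge2$. Extend the tree to a spanning tree of $[K]$ by adding $h$ edges. The map that sends $W$ to the differences $w_a-w_b$ along these $K-1$ edges is an isomorphism from $\WW$ to $(\R^d)^{K-1}$. Its inverse has norm at most $C$. Hence $\dim V=(K-h-1)+hd=r$, and
\[
\dist(W_*,V)\le C\max_{\{a,b\}}\sin\angle(\bar u_{ab},u^*_{ab}),
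\]
where the maximum is over the edges of the original tree. Choose the constant in $N$ small enough that Lemma~\ref{lem:lists} gives $\rho(\bar u,u^*)\le1/(8K^2N)$ with probability at least $1-m^{-2}$. On this event, Theorem~\ref{thm:stab} gives $\dist(W_*,V)\le C\varepsilon$. The complementary event contributes at most $B^2m^{-2}\le C\varepsilon^2$.
\end{proof}

\subsection{Preparation for the Lower Bounds}

Adding one vector to all rows changes neither the probabilities nor the rankings. We therefore specify matrices up to such a shift and center them without further mention. Let $S_W(x,y)$ denote the whole additional supervision under $W$.

We begin with a tail estimate. Fix a constant $c_0>0$, a $q\times d$ matrix $Q$ with orthonormal rows and $q\le3$, and a vector $v$ with $|v|\le\delta\le c_0/2$. For $i=0,1,\dots$, consider the events
\[
F=\{|v\cdot X|\ge c_0|QX|\},\qquad E_i=\{i\delta\le|QX|<(i+1)\delta\}.
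\]
Let $v'$ be the component of $v$ orthogonal to the rows of $Q$. On $F$, we have $|v'\cdot X|\ge c_0|QX|/2$. If $v'=0$, then $F$ is a null event. Otherwise, on $F\cap E_i$, the coordinate of $X$ along $v'$ has absolute value at least $c_0i/2$. Assumption~\ref{ass} in dimensions $q$ and $q+1$ now gives
\begin{equation}\label{eq:shell}
\Pr(E_i)\le C(i+1)^q\delta^q,\qquad
\Pr(F\cap E_i)\le C(i+1)^q\delta^qe^{-ci},\qquad
\Pr(F)\le C\delta^q .
\end{equation}

\begin{lemma}\label{lem:fano}
Let $W_v$ be obtained from $W_0$ by adding $v$ to the rows in a fixed nonempty proper subset of $[K]$. Suppose that $W_v\in\mathcal W$ for $|v|\le c_0$. Let $q\in\{1,2\}$, and let $Q_1,\dots,Q_t$, with $t\le K$, be $q\times d$ matrices with orthonormal rows. Suppose that, for almost every $x$,
\[
|v\cdot x|<c_0\min_j|Q_jx|\quad\Longrightarrow\quad S_{W_v}(x,y)=S_{W_0}(x,y)\ \text{ for all }y.
\]
Then $\M\ge c(d/n)^{2/q}$ for $n\ge d$.
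\end{lemma}

\begin{proof}
Let $v$ be uniform on a $\delta/4$-separated set of at least $4^d$ points in the ball of radius $\delta\le\min\{1,c_0/2\}$. Write $S=S_{W_v}(X,Y)$. The mutual information between $v$ and the data is at most $n\{I(v;Y|X)+\operatorname{Ent}(S|X,Y)\}$, where $\operatorname{Ent}$ is Shannon entropy. By Lemma~\ref{lem:curv},
\[
I(v;Y|X)\le\max_vL(W_v,p_{W_0})\le C\delta^2 .
\]

Let $F_j=\{|v\cdot X|\ge c_0|Q_jX|\}$. Given $(X,Y)$, the variable $S$ takes at most $K!$ values, and it equals $S_{W_0}(X,Y)$ outside $\bigcup_jF_j$. A variable with at most $K!$ values that differs from a fixed value with probability $\tau$ has entropy at most $C\sqrt\tau$. By Jensen's inequality,
\[
\operatorname{Ent}(S|X,Y)\le C\sum_j\E\sqrt{\Pr(F_j|X)}.
\]
For each $j$, use the events $E_i$ of $Q_j$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:shell}, averaged over $v$, give
\[
\E\sqrt{\Pr(F_j|X)}\le\sum_i\sqrt{\Pr(E_i)\Pr(F_j\cap E_i)}\le C\delta^q .
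\]

The mutual information is therefore at most $Cn\delta^q$. This is at most $d/2$ for $\delta=c(d/n)^{1/q}$ with $c$ small. Since $d\ge6$, Fano's inequality shows that every test for $v$ errs with probability at least $1/2$. By Lemma~\ref{lem:curv}, the functions $p_{W_v}$ are $c\delta$-separated in $L^2(P_X)$. Pinsker's inequality gives $L(W_v,\hat p)\ge\frac12\E_X|p_{W_v}(\cdot|X)-\hat p(\cdot|X)|^2$. Considering the test that selects the $p_{W_v}$ nearest to $\hat p$, we obtain $\M\ge c\delta^2$.
\end{proof}

\begin{lemma}\label{lem:vt}
Fix $P_X$, an interior point $W_0$ of $\mathcal W$, and an $s$-dimensional subspace $U\subset\WW$. Suppose that, as $A\to0$ in $U$,
\[
\Pr\big(S_{W_0+A}(X,y)\ne S_{W_0}(X,y)\text{ for some }y\big)=O(\|A\|^3).
\]
Then $\liminf_{n\to\infty}2n\M\ge s$.
\end{lemma}

\begin{proof}
Let $\delta=n^{-4/9}$. Take the prior $W=W_0+\delta\xi$, where $\xi$ has a fixed smooth density supported in the unit ball of $U$, with finite Fisher information. The Fisher information $\mathcal I$ of this prior is $O(\delta^{-2})=o(n)$. The Bayes rule $\hat p(y|x)$ is the posterior mean of $p_W(y|x)$. Set it to $p_{W_0}(y|x)$ where the posterior is undefined.

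Fix $x$, and write $p^0_y=p_{W_0}(y|x)>0$. Both $p_W(y|x)$ and $\hat p(y|x)$ equal $p^0_y+O(\delta)$, uniformly over $W$ and the data. Hence
\[
\KL\big(p_W(\cdot|x)\,\|\,\hat p(\cdot|x)\big)=(1+o(1))\sum_y\frac{(\hat p(y|x)-p_W(y|x))^2}{2p^0_y}.
\]
Let $\hat p'$ be the same rule applied after the supervision of each sample is replaced by $S_{W_0}(x_i,y_i)$. It uses only the pairs $(x_i,y_i)$, and it differs from $\hat p$ with probability $O(n\delta^3)$. The mean squared errors of the two rules therefore differ by $O(n\delta^5)=o(1/n)$.

We use the van Trees inequality \cite{GL} in the following form. For a smooth scalar function $\psi(W)$ and any estimator $\hat\psi$ based on the $n$ pairs,
\[
\E(\hat\psi-\psi(W))^2\ge(\E\nabla\psi)^\top(n\,\E H_W+\mathcal I)^{-1}(\E\nabla\psi),
\]
where gradients and quadratic forms are restricted to $U$. Let $\dot p_y$ be the gradient of $p_W(y|x)$ at $W_0$, and let $H_0$ be the restriction of $H_{W_0}$. Applying the inequality to $\hat p'(y|x)$ gives
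\[
\liminf_{n\to\infty}2n\,\E\,\KL\big(p_W(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\ge\sum_y\frac{\dot p_y^\top H_0^{-1}\dot p_y}{p^0_y}.
\]
The right-hand side integrates over $P_X$ to $\operatorname{tr}(H_0^{-1}H_0)=s$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:gale}
Let $q\in\{2,3\}$, $j\ge1$ and $K\ge2j+q$. Let $Q$ select the first $q$ coordinates. There are a constant $c_0>0$, a matrix $W_0$ with $\|W_0\|\le B/2$ whose rows are at mutual distance at least $c$, and a set of $K-2j-q+1$ hidden classes with the following property. If vectors $v_y$ are added to the hidden rows, then the first $j$ and the last $j$ positions of the ranking at $x$ are unchanged whenever $\max_y|v_y\cdot x|<c_0|Qx|$.
\end{lemma}

\begin{proof}
Gale's lemma \cite{Gale} gives $2j+q-1$ distinct unit vectors $g_i\in\R^q$ such that every open halfspace whose boundary passes through the origin contains at least $j$ of them. By compactness, there is $c_0>0$ such that the $j$-th largest of the numbers $g_i\cdot z$ is at least $2c_0|z|$ for all $z$. Replacing $z$ with $-z$, the $j$-th smallest is at most $-2c_0|z|$.

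Take as rows the $g_i$ and, for the hidden classes, distinct vectors of $\R^q$ with norm less than $c_0$. Under the stated condition, every hidden score has absolute value less than $2c_0|Qx|$, both before and after the perturbation. Thus, no hidden class is among the first or last $j$ positions. Finally, rescale the rows and $c_0$ so that $\|W_0\|\le B/2$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:tier}}\label{app:main}

\begin{proof}
T$k$OC isolates the median exactly when $h=0$. Hence the rates in Theorem~\ref{thm:main} are a special case of those in Theorem~\ref{thm:tier}.

\textbf{Upper bounds.}
If $d\le n<2d$, the uniform predictor has loss at most $C\le4Cd^2/n^2$. Let $n\ge2d$ and $m=\lfloor n/2\rfloor$. Lemma~\ref{lem:refit} with $V=\WW$ gives $\M\le Cd/n$ for any supervision.

If the median is isolated, then $k,k+1\in J^*$ for $k=\lfloor(K-1)/2\rfloor$, and this $k$ has $r=K-1$. Since $\varepsilon^2\le C(d^2/n^2+1/n)$, Theorem~\ref{thm:upper} gives $\M\le C(1/n+d^2/n^2)$.

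For the limits, take $m=\lceil n^{2/3}\rceil$, so that $\varepsilon^2=o(1/n)$. Theorem~\ref{thm:upper} gives $\limsup2n\M\le r$. Without additional supervision, Lemma~\ref{lem:refit} gives $\limsup2n\M\le(K-1)d$.

\textbf{The lower bound $1/n+d^2/n^2$ for every tiered supervision.}
Let the rows of $W_0$ form a regular simplex with $\|W_0\|=B/2$, and add $v$ to the first row. The whole ranking is unchanged if $|v\cdot x|<\min_{b\ne1}|(w_1-w_b)\cdot x|$. Lemma~\ref{lem:fano} with $q=1$ gives $\M\ge cd^2/n^2$.

Next, $W_0$ and $(1+c/\sqrt n)W_0$ define the same supervision. By Lemma~\ref{lem:curv}, the KL divergence between their $n$-sample laws is at most $1/2$ for small $c$. By the same lemma, their label distributions are at distance at least a constant times $n^{-1/2}$ in $L^2(P_X)$. Le Cam's two-point method gives $\M\ge c/n$.

\textbf{The lower bound $d/n$ when the median is not isolated.}
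Since $J^*=K-J^*$, there are two cases.

{\it Case 1: $\lfloor K/2\rfloor\notin J^*$.} Put $j=\lfloor K/2\rfloor-1$. Every $i\in J^*$ satisfies $1\le\min\{i,K-i\}\le j$. Thus, the supervision is determined by $Y$ and the first and last $j$ positions. Since $K\ge2j+2$, Lemma~\ref{lem:gale} with $q=2$ provides a hidden class. Add $v$ to its row and apply Lemma~\ref{lem:fano} with $q=2$.

{\it Case 2: $K$ is even, $K/2\in J^*$ and $K/2\pm1\notin J^*$.} The supervision is determined by $Y$, the set $T_{K/2}$, and the first and last $K/2-2$ positions. Let $z=Qx$ consist of the first two coordinates. Take as rows $\pm g_1,\dots,\pm g_{K/2}$, where the $g_i\in\R^2$ are pairwise linearly independent and small enough that $\|W_0\|\le B/2$. Add $v$ to both $g_1$ and $-g_1$.

The set $T_{K/2}(x)$ consists of the higher-scoring member of each pair whenever
\[
|v\cdot x|<\min_{i\ge2}\big(|g_1\cdot z|+|g_i\cdot z|\big).
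\]
The higher-scoring members do not depend on $v$. By linear independence, the right-hand side is at least $c|z|$.

If $K\ge6$, at most one of the numbers $g_i\cdot z$, $i\ge2$, vanishes for $z\ne0$. By compactness, at least $K/2-2$ of them have absolute value at least $2c_1|z|$, for a constant $c_1>0$. Choose $g_1$ with $|g_1|<c_1$. Then the first and last $K/2-2$ positions are unchanged whenever $|v\cdot x|<c_1|z|$. If $K=4$, there are no such positions. In either case, Lemma~\ref{lem:fano} with $q=2$ gives $\M\ge cd/n$.

\textbf{Lower bounds on the limits.}
Without additional supervision, Lemma~\ref{lem:vt} applies with $U=\WW$ and gives $(K-1)d$.

For any tiered supervision, let $U$ consist of the matrices in $\WW$ supported on the first column, and let $W_0\in U$ have distinct rows and norm $B/2$. Small perturbations in $U$ leave all rankings unchanged, so $\liminf2n\M\ge K-1$.

Finally, consider T$k$OC with $h\ge2$. Its list is determined by $Y$ and the first and last $\ell$ positions. Lemma~\ref{lem:gale} with $j=\ell$ and $q=3$ provides $K-2\ell-2=h-1$ hidden classes. Let $U$ consist of all perturbations of their rows, so that $\dim U=(h-1)d$. By the last bound in Eq.~\eqref{eq:shell}, the hypothesis of Lemma~\ref{lem:vt} holds. Hence $\liminf2n\M\ge(h-1)d$.
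\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

\begin{proof}
Constants may now depend on $\sigma$. The regular simplex $W_0$ above has $K-1$ singular values of at least $2\sigma$. Hence the proof of $\M\ge c(1/n+d^2/n^2)$ applies to the restricted class. Lemma~\ref{lem:vt} with $U=\R W_0$ gives $\liminf2n\M\ge1$.

For the upper bounds, take $V=\R\bar W$ in Lemma~\ref{lem:refit}, with the same choices of $m$ as before. By Lemma~\ref{lem:lists}, it suffices to show that $\rho(u^*,\bar u)\le C\varepsilon$ implies $\dist(W_*,V)\le C\varepsilon$. We may assume that $\varepsilon$ is small.

We first show that, for the ranking $u^*$, every pair has $\omega_{ab}\ge c/N$. In the notation of Eq.~\eqref{eq:mid}, put $z=W_*Z$ and $z'=W_*Z'$. These are independent Gaussian vectors in the sum-zero hyperplane of $\R^K$, with covariance eigenvalues in $[\sigma^2,B^2]$. Their densities are thus bounded below on bounded sets. Consider the event on which:
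\begin{enumerate}
\item $\max_y|z'_y|\le1$ and $z'_a-z'_b\ge1$;
\item $|z_a-z_b|<\tan\alpha$;
\item $z_y-z_b\in[4,5]$ for $k$ fixed classes $y\ne a,b$, and $z_y-z_b\in[-5,-4]$ for the other $y\ne a,b$.
\end{enumerate}
This event has probability at least $c\tan\alpha\ge c/N$. Since $\tan\alpha\le1$, it forces $a$ and $b$ to occupy positions $k+1$ and $k+2$ at both $G_0$ and $G_1$, in opposite orders. They are therefore exchanged.

Apply Eq.~\eqref{eq:key} with $u=u^*$, $u'=\bar u$ and $N=\lfloor c'/\varepsilon\rfloor$, where $c'$ is small. It gives $\sin\angle(u^*_{ab},\bar u_{ab})\le C\varepsilon$ for every pair. Rescale $\bar W\ne0$ to have norm one. Then there are scalars $t_{ab}=t_{ba}$ such that
\[
\bar w_a-\bar w_b=t_{ab}(w^*_a-w^*_b)+O(\varepsilon).
\]
Summing around a triangle $a,b,e$ gives
\[
(t_{ab}-t_{ea})(w^*_a-w^*_b)+(t_{be}-t_{ea})(w^*_b-w^*_e)=O(\varepsilon).
\]
We have $|W_*^\top\mu|\ge\sigma|\mu|$ for every $\mu\in\R^K$ whose entries sum to zero. Hence $t_{ab}-t_{ea}=O(\varepsilon)$. All the scalars are thus within $O(\varepsilon)$ of one number $t$, and $\bar W=tW_*+O(\varepsilon)$. For small $\varepsilon$, this forces $|t|\ge1/(2B)$. Therefore, $\dist(W_*,V)\le C\varepsilon$.
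\end{proof}

\section{Limitation}

The results assume a correctly specified linear softmax model with bounded weights and no intercept. The absence of an intercept is used essentially, because it makes the rankings at $x$ and $-x$ opposite. The distribution $P_X$ need not be symmetric, but the estimator uses it through $\Phi$. The lists are assumed to be free of errors, and annotation cost is not modeled.

The dependence on $K$ is explicit in Theorem~\ref{thm:stab} and in the limiting constants. We have not optimized it in $c$ and $C$. When $h\ge1$, the asymptotic bounds in Theorem~\ref{thm:main} differ by at most $d+K$ and do not determine a limit.

Finally, our estimator treats the lists as constraints. We make no claim that training on the mixed soft labels of \cite{SU} attains these rates, and we report no experiments. The lower bounds apply to that method, as they do to every other.

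\end{document}
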